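# FPT Algorithms for Maximin Share Scheduling with Any Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximin share (MMS) allocations of jobs with processing times, deadlines and mixed-manna integer values, where every job must finish on time. Jansen, Lassota, Tutas and Vetta gave fixed-parameter tractable (FPT) algorithms for this problem. Each has the number of jobs or the number of machines as a parameter.

We show that both numbers can be unbounded. In FPT time we compute all shares, decide whether an MMS allocation exists, and find the best additive, welfare and multiplicative (factor at most 1) approximations. The parameters are

(i) the number of distinct deadlines, the largest processing time and the largest absolute value, if all jobs share one time line; or

(ii) the largest number of jobs in a layer and the largest absolute value, if the jobs form independently scheduled layers.

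The algorithms extend to unrelated machines, provided that each machine's share, taken over copies of that machine, is defined. There, MMS allocations can fail to exist for arbitrarily many machines even if the parameters in (i) are constant. For identical machines in case (i), and for all machines in case (ii), we prove that an exact MMS allocation exists once the number of machines exceeds a function of the parameters.

No further parameter can be dropped unless P = NP. In case (i), asking for one unit more than every share is NP-hard even for constant parameters.

## 1 Introduction

Suppose a platform must distribute $n$ jobs, each with a duration and a deadline, among $m$ workers who disagree about which jobs are attractive. Can it finish every job on time and still treat every worker fairly? Jansen, Lassota, Tutas and Vetta [18] formalized this question using the maximin shares of Budish [8] and the optimal maximin shares of Aziz et al. [3]. They asked exactly when fair schedules can be found efficiently.

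Their algorithms require few jobs or few workers, and they state that the number of workers cannot be removed from their parameterizations. Yet their motivating applications, ride-hailing and food delivery, have many jobs and many workers. We show that the number of workers can be removed. The definition of the maximin share gives every worker a partition of *all* the jobs into bundles that the worker accepts. These partitions force enough structure to solve the problem exactly.

### 1.1 The Model

There is a set $\mathcal J$ of $n$ jobs, and there are $m$ machines. On machine $i$, job $j$ has a processing time $p_{ij}\in\mathbb Z_{\ge0}$, a deadline $d_{ij}\in\mathbb Z_{\ge0}$ and a value $v_i(j)\in\mathbb Z$. Values are additive and may have either sign. The machines are *identical* if processing times and deadlines do not depend on $i$, although values still may. This is the model of [18]. In general we call the machines *unrelated*.

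In a *single-layer* instance, a bundle $S\subseteq\mathcal J$ is *feasible for $i$* if machine $i$ can complete all its jobs on time. By the earliest-deadline-first rule, this means that

$$\sum_{j\in S:\ d_{ij}\le d}p_{ij}\le d\qquad\text{for every deadline } d \text{ of machine } i. \tag{1}$$

In a *layered* instance the jobs are divided into layers, such as days, and (1) is required separately in each layer. A *feasible allocation* is a partition $(\mathcal J_1,\dots,\mathcal J_m)$ of $\mathcal J$ in which each $\mathcal J_i$ is feasible for $i$. Bundles may be empty.

The maximin share of machine $i$ is

$$\mathrm{MMS}_i=\max_{(S_1,\dots,S_m)}\ \min_{\ell\in[m]}v_i(S_\ell),$$

where the maximum is over partitions of $\mathcal J$ into $m$ bundles that are all feasible for $i$. **We assume that every share is defined**, that is, that such a partition exists for every $i$. For identical machines this only says that some feasible allocation exists. Our algorithms detect when the assumption fails.

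Let $\delta_i=\max\{0,\mathrm{MMS}_i-v_i(\mathcal J_i)\}$ be the *shortfall* of machine $i$. We consider the four problems of [18]. Each asks for a feasible allocation as follows, or for a report that there is none.

1. **MMS:** all shortfalls are zero.
2. **×-MMS:** $\alpha\in(0,1]$ is maximum such that each machine receives at least $\alpha\,\mathrm{MMS}_i$ if $\mathrm{MMS}_i\ge0$, and at least $\mathrm{MMS}_i/\alpha$ otherwise.
3. **+-MMS:** $\max_i\delta_i$ is minimum.
4. **wf-MMS:** $\sum_i\delta_i$ is minimum.

Like the algorithms of [18], we do not search for factors $\alpha>1$. Theorem 14 shows that this restriction is necessary.

Our parameters are the largest processing time $p_{\max}$, the largest absolute value $v_{\max}$, the largest number $\#d$ of distinct deadlines on a machine, and the largest number $g_{\max}$ of jobs in a layer. The input size is $|I|$.

### 1.2 Our Results

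Apart from $\{n\}$, the parameterizations of [18] are $\{m,\#d,p_{\max},v_{\max}\}$ and $\{m,g_{\max},v_{\max}\}$. Our main result removes $m$ from both and extends them to unrelated machines.

**Meta-Theorem 1.** *On identical or unrelated machines whose shares are defined, the shares can be computed and the MMS, ×-MMS, +-MMS and wf-MMS problems can be solved in deterministic FPT time when parameterized by*

*(i) $\{\#d,p_{\max},v_{\max}\}$, for single-layer instances;*

*(ii) $\{g_{\max},v_{\max}\}$, for layered instances.*

The numbers of machine types and job types are also unbounded: no two machines need have the same valuation, and no two jobs need be valued alike. Theorem 9 is more general still, as it lets each machine impose its own bounded number of linear constraints with bounded coefficients.

Our second result gives conditions under which the answer to the MMS problem is always yes.

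**Meta-Theorem 2.** *There are computable functions $m_0$ and $m_0'$ such that an exact MMS allocation exists, whenever the shares are defined, in*

*(i) every single-layer instance on $m\ge m_0(\#d,p_{\max},v_{\max})$ identical machines;*

*(ii) every layered instance on $m\ge m_0'(g_{\max},v_{\max})$ identical or unrelated machines.*

Part (i) fails for unrelated machines (Proposition 12). In that setting the algorithm of Meta-Theorem 1 has to distinguish yes-instances from no-instances with arbitrarily many machines.

Our third result marks the limits of the first two.

**Meta-Theorem 3.** *The following hold already for identical machines.*

*(a) If any parameter is dropped from either set, the MMS problem is coNP-hard for constant values of the remaining parameters, and the corresponding part of Meta-Theorem 2 fails.*

*(b) Deciding whether a feasible allocation gives every machine at least $\mathrm{MMS}_i+1$ is NP-hard for single-layer instances with $\#d=v_{\max}=1$ and $p_{\max}=2$.*

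Unless P = NP, Meta-Theorem 1 contradicts the statement in [18, Meta-Theorem 2] that $m$ cannot be dropped. The reduction given there proves hardness for *prescribed* targets, and its targets exceed the maximin shares. Part (b) adapts that reduction to show that hardness begins one unit above the shares.

The parameter dependence of our bounds is a tower of exponentials. The results classify the problem, and we make no claim of practical running times.

### 1.3 Related Work

MMS allocations can fail to exist for any number $m\ge3$ of additive agents [20, 14]. Gupta and Seetharaman [16] show that deciding existence is $\Delta_2^P$-complete and strongly coNP-hard. Bredereck et al. [7] give FPT algorithms for fair allocation with parameters $\{m,v_{\max}\}$, and [18] extends this line to mixed manna and deadlines. For certain small sets of values, MMS allocations of goods always exist [2, 25].

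Closest to Meta-Theorem 2 is recent work on many agents *without feasibility constraints*. Lin et al. [23] show that the best MMS factor for goods and for chores tends to 1. Feige and Grinberg [13, Theorem 3.1] prove exact existence for positive integer values when the number of agents is large in terms of the largest value and the largest part of an MMS partition. The preprint [26, Theorem 1.3] gives exact guarantees for integer values without restricting the number of items. We therefore claim no novelty for unconstrained goods or chores. Meta-Theorem 2 adds hard deadlines and mixed manna, with every job allocated. Meta-Theorem 1 also covers a domain where no such existence theorem holds.

Constant-factor MMS guarantees are known under cardinality constraints [6], conflicts [17] and time windows [22].

Our tools have several sources. The use of the Steinitz lemma follows [10, 11]. The rounding procedure is a deterministic walk in the tradition of Beck and Fiala [5], Lovett and Meka [24] and Bansal [4]. We also use color coding [1] and sunflowers [12]. The overall picture resembles perfect matchings in dense hypergraphs [19], where density makes the remaining obstructions efficiently testable.

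## 2 Overview

Each machine sees only a bounded number of classes of jobs, although different machines see different classes. We first decide how many jobs each machine takes from each of its classes. Turning these demands into an allocation is a matching problem. The difficulty is that the demands must satisfy exponentially many Hall conditions.

Section 3 reduces these conditions to a bounded number. We partition the jobs into a few well-connected *cores*. If each machine demands a random bundle of its own MMS partition, then in expectation every core is demanded exactly, while every proper subset of a core has a constant fraction to spare. We round this fractional demand to an integral demand $x$ that keeps the slack and miscounts each core by a bounded amount. A small correction of $x$ that counts every core correctly is then realizable, provided its few demands on very small classes can be met.

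Section 4 shows that some optimal solution is such a correction of $x$, and finds it by color coding. Section 5 constructs a correction with no shortfall when the machines share their linear constraints. Section 6 contains the hardness results.

## 3 A demand that can be repaired

### 3.1 A common formulation

We treat both parameterizations at once. A *system* with parameters $r\ge0$ and $g,W\ge1$ has the job set $\mathcal J=\Lambda\times[g]$. The elements of $\Lambda$ are *groups*, and job $(a,t)$ has *position* $t$ in group $a$. Machine $i$ has

- integer values $v_i(j)\in[-W,W]$;
- an integer matrix $A_i\in[-W,W]^{r\times\mathcal J}$ and a vector $\beta_i\in\mathbb Z^r$;
- for each group $a$, a family $\mathcal F_{ia}\subseteq2^{[g]}$ that is closed under subsets and contains all singletons.

A bundle $S$ is *locally feasible* for $i$ if $\{t:(a,t)\in S\}\in\mathcal F_{ia}$ for all $a$. It is *feasible* for $i$ if, in addition, $A_i\mathbf 1_S\le\beta_i$.

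A single-layer instance is a system with $g=1$, $r=\#d$ and $W=\max\{1,p_{\max},v_{\max}\}$, whose rows are the inequalities (1).

A layered instance is a system with $r=0$, $g=g_{\max}$ and $W=\max\{1,v_{\max}\}$. Its groups are the layers, padded with jobs of length and value zero, and $\mathcal F_{ia}$ lists the subsets that machine $i$ can finish on time. If a singleton is missing from this list, the share of $i$ is undefined.

Each machine has an integer *target* $\tau_i$, and shortfalls are measured from the targets. We call $\tau_i$ *admissible* if $\mathcal J$ can be partitioned into $m$ bundles $S$ that each satisfy $A_i\mathbf 1_S\le\beta_i$ and $v_i(S)\ge\tau_i$. Local feasibility is not required here. Every target $\tau_i\le\mathrm{MMS}_i$ is admissible.

From now on, *bounded* means at most a computable function of $r,g,W$, and FPT refers to these parameters. We use Lenstra's theorem [21] that integer programming is FPT in the number of variables.

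A vector is *conformal* to $w$ if each of its coordinates lies between $0$ and the corresponding coordinate of $w$. Put $\zeta(d,M)=(2dM+1)^d$. The following lemma is standard; compare [10, 11].

**Lemma 1.** *Let $w_1,\dots,w_N\in\mathbb Z^d$ have sum $w$ and entries of absolute value at most an integer $M\ge1$. They can be partitioned into parts of at most $\zeta(d,M)$ vectors, such that the sum of each part is conformal to $w$ and has $\ell_1$-norm at most $\zeta(d,M)$. At most $\|w\|_1$ parts have a nonzero sum.*

*Proof.* Append $\|w\|_1$ signed unit vectors with sum $-w$, and partition the result into minimal nonempty zero-sum subsequences. By the Steinitz lemma [15], each subsequence can be ordered so that its partial sums lie in $[-dM,dM]^d$. By minimality its nonempty partial sums are distinct, so it has at most $\zeta(d,M)$ members. Now delete the appended vectors. The sum of each part is the negative of the sum of the vectors deleted from it, which gives all the claims. ∎

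### 3.2 Cores

Groups $a,b$ lie in the same *class* of machine $i$ if, for every $t$, the jobs $(a,t)$ and $(b,t)$ have the same value for $i$ and the same column in $A_i$. A machine has at most $k=(2W+1)^{(r+1)g}$ classes.

Let $\kappa(a,b)$ be the fraction of machines for which $a$ and $b$ lie in the same class, and let $\kappa(X,Y)=\sum_{a\in X,b\in Y}\kappa(a,b)$. Set

$$c=\frac{256^{-k}}{32k^2},\qquad \eta=\frac c6,\qquad m_1=\frac{2g}{\eta}.$$

**Lemma 2.** *In polynomial time we can partition $\Lambda$ into fewer than $2k$ sets, called* cores, *such that $\kappa(X,Y)\ge c|X||Y|$ for every partition $(X,Y)$ of a core.*

*Proof.* Call $a$ and $b$ adjacent if $\kappa(a,b)\ge1/(2k)$. Each group is adjacent to itself. Among any $2k$ groups, every machine puts at least $k$ of the $k(2k-1)$ pairs in a common class, so two distinct groups are adjacent. Hence independent sets have fewer than $2k$ members.

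Let $R\neq\emptyset$ be the set of groups not yet in a core, and start with $S=R$. While some $a\in S$ has more than $|S|/4$ non-neighbors in $S$, replace $S$ by these non-neighbors. The chosen groups $a$ form an independent set, so there are fewer than $2k$ steps. At the end $|S|\ge16^{-k}|R|$, and every member of $S$ has at least $3|S|/4$ neighbors in $S$. The next core is

$$B=\{a\in R: a\text{ has at least }|S|/(2k)\text{ neighbors in }S\}\supseteq S.$$

The neighborhoods of an independent subset of $R\setminus B$ cannot cover $S$, so the subset can be enlarged by a member of $S$. Removing $B$ therefore lowers the independence number, and fewer than $2k$ cores are created.

Let $(X,Y)$ partition $B$, where without loss of generality $|X\cap S|\le|S|/2$. If $|X\cap S|\le|S|/(4k)$, every member of $X$ has at least $|S|/(4k)$ neighbors in $Y$. Otherwise, more than $|S|/(4k)$ members of $X\cap S$ each have at least $|S|/4$ neighbors in $Y$. In both cases at least $256^{-k}|X||Y|/(16k)$ adjacent pairs cross the partition. Each contributes at least $1/(2k)$ to $\kappa(X,Y)$. ∎

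A *cell* of machine $i$ is a nonempty intersection of one of its classes with a core. A *slot* is a triple $s=(i,C,t)$, where $C$ is a cell of $i$ and $t\in[g]$. We write $C_s=C$, and say that $s$ lies *over* $(B,t)$ if $C$ is contained in the core $B$. The jobs of $s$ are $C\times\{t\}$. A machine has at most $\sigma=2k^2g$ slots, and their job sets partition $\mathcal J$.

A *pattern* of $i$ is a nonnegative integer vector $\pi$ indexed by the slots of $i$. The pattern of a bundle counts its jobs in each slot. All jobs of a slot have the same column and value, so $A_i\pi$ and $v_i(\pi)$ are well defined. The pattern is *acceptable* if $A_i\pi\le\beta_i$ and $v_i(\pi)\ge\tau_i$.

A *demand* $y=(y_1,\dots,y_m)$ consists of one pattern per machine. We write $y(\mathcal S)$ for its sum over a set $\mathcal S$ of slots. The *configuration* $\operatorname{conf}(\cdot)$ of a pattern or demand records its sum over the slots lying over each pair $(B,t)$. It has at most $2kg$ coordinates. Let $\nu(B,t)=|B|$. A demand $y$ is *exact* if $\operatorname{conf}(y)=\nu$. The demand of every allocation is exact.

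### 3.3 Balanced partitions

Let $u(s)=|C_s|/m$, let $u_i$ be the restriction of $u$ to the slots of $i$, and put $\Delta=\zeta(r+1+\sigma,gW)$. A pattern $\pi$ of $i$ is *balanced* if $\|\pi-u_i\|_\infty\le\Delta$. A *list* for $i$ consists of $m$ acceptable balanced patterns with average $u_i$.

**Lemma 3.** *(a) If $\mathcal J$ has a partition into $m$ bundles that are feasible for $i$ and worth at least $\tau_i$, then it has such a partition whose patterns are balanced. (b) In FPT time we can either compute a list for $i$ or conclude that $\tau_i$ is not admissible.*

*Proof.* (a) Choose the partition that minimizes the sum of the squared Euclidean norms of its patterns. The patterns have average $u_i$, so it suffices to show that any two differ by at most $\Delta$ in each slot. Suppose bundle $S$ exceeds bundle $S'$ by more than $\Delta$ in slot $s$.

For a set of jobs $Q$, let $\psi(Q)$ be the vector consisting of $A_i\mathbf 1_Q$, $v_i(Q)$ and the pattern of $Q$. Write $w=\psi(S)-\psi(S')$ as the sum of the contributions of the individual groups. These have entries of absolute value at most $gW$. By Lemma 1, some set of groups contributes a vector $\gamma$ that is conformal to $w$ and has $0<\gamma_s\le\Delta<w_s$.

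In each of these groups, exchange the jobs of $S$ with those of $S'$. Local feasibility is preserved. The new vectors $\psi(S)-\gamma$ and $\psi(S')+\gamma$ lie coordinatewise between the old ones, so both bundles remain feasible and worth at least $\tau_i$. The sum of squares changes by $-2\sum_{s'}\gamma_{s'}(w_{s'}-\gamma_{s'})<0$, where $s'$ ranges over the slots of $i$. This contradicts minimality.

(b) Apply (a) with every family $\mathcal F_{ia}$ replaced by $2^{[g]}$. This shows that a list exists if $\tau_i$ is admissible. There are boundedly many balanced patterns, so Lenstra's algorithm finds their multiplicities in a list or shows that none exists. ∎

### 3.4 Rounding

**Lemma 4.** *Let $\pi=(\pi_1,\dots,\pi_m)$ consist of independent random vectors with explicitly given finite rational distributions, and let $u=\mathbb E\pi$. We are given $D$ rational linear forms, called* fixed, *and further rational linear forms $\varphi_e$ with $\sum_e\operatorname{Var}\varphi_e(\pi)\le V$, where $V\ge1$ is an integer. In polynomial time we can find $x'=(x'_1,\dots,x'_m)$ such that*

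- *each $x'_i$ lies in the convex hull of the support of $\pi_i$, and all but at most $2D+4V$ of them lie in the support itself;*
- *every fixed form vanishes on $x'-u$;*
- *$|\varphi_e(x'-u)|\le1$ for all $e$, and $\sum_e\varphi_e(x'-u)^2\le2V$.*

*Proof.* We change the $m$ distributions step by step, keeping them independent, and write $x'$ for the current mean. We maintain the conditions on the fixed forms, the bounds $|\varphi_e(x'-u)|\le1$, and

$$\Phi:=\sum_e\varphi_e(x'-u)^2+2\sum_e\operatorname{Var}\varphi_e\le2V,$$

where the variances refer to the current distributions. All of this holds initially. Call $e$ *tight* if $|\varphi_e(x'-u)|=1$. At most $2V$ indices are tight.

Let $M=2D+4V$, and suppose that at least $M$ distributions are not point masses. Choose $M$ of them. For each chosen $i$, let $d_i$ be the difference of two support points, placed in block $i$, and let $w_i=(\varphi_e(d_i))_e$. Let $E$ be the space of all $\lambda\in\mathbb R^M$ such that the fixed and tight forms vanish on $\sum_i\lambda_id_i$. Then $\dim E\ge M/2$. We claim that some nonzero $\lambda\in E$ satisfies

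$$\Big\|\sum_i\lambda_iw_i\Big\|_2^2\le2Q(\lambda),\qquad\text{where } Q(\lambda)=\sum_i\lambda_i^2\|w_i\|_2^2. \tag{2}$$

Any nonzero $\lambda\in E$ with $Q(\lambda)=0$ will do. If there is none, take a $Q$-orthogonal basis of $E$. After each basis vector is scaled to $Q=1$, the vectors $(\lambda_i\|w_i\|_2)_i$ are orthonormal. The matrix with columns $w_i/\|w_i\|_2$, or $0$ where $w_i=0$, maps them to the vectors $\sum_i\lambda_iw_i$. Its squared Frobenius norm is at most $M$, so the squared lengths of these at least $M/2$ images sum to at most $M$. Hence one basis vector satisfies (2), which is invariant under scaling.

In each chosen distribution, shift probability $\theta\lambda_i$ between the two support points, so that $x'$ moves by $\theta\sum_i\lambda_id_i$. Second moments are linear in $\theta$. Thus $\Phi$ is a polynomial of degree at most two in $\theta$, and its coefficient of $\theta^2$ is $\|\sum_i\lambda_iw_i\|_2^2-2Q(\lambda)\le0$.

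The values of $\theta$ that keep all probabilities nonnegative and all $|\varphi_e(x'-u)|\le1$ form a compact interval with $0$ in its interior. By concavity, one endpoint does not increase $\Phi$, and we move there. Either a support shrinks or a new index becomes tight, and tight indices stay tight. The process therefore ends after polynomially many steps.

Finally, Gram–Schmidt orthogonalization gives an integral $\lambda$ of polynomial length, computed from the input vectors and forms without using the current probabilities. Each step therefore multiplies the common denominator of the probabilities by an integer of polynomial length. ∎

We now construct the demand $x$. The set $H$ in the next lemma is needed only in Section 5. The sets $F_s$ will keep a machine from taking two jobs of one group.

**Lemma 5.** *There is a bounded $K\ge g\Delta$ with the following property. Suppose $m\ge m_1$. Given a list for every machine and any $H\subseteq[m]$, we can choose in FPT time a pattern $x_i$ from each list such that:*

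*(a) $\|\operatorname{conf}(x)-\nu\|_1\le K$ and $\big\|\sum_{i\in H}(\operatorname{conf}(x_i)-\nu/m)\big\|_1\le K$.*

*(b) $\sum_s x(s)/|C_s|\le K$.*

*(c) Fix $(B,t)$. For the slots $s$ over $(B,t)$, let $F_s\subseteq C_s$ be any sets with $|F_s|\le\eta|C_s|$ such that no group lies in more than $g$ of them. For $X\subsetneq B$, let $\mathcal S$ be the set of slots over $(B,t)$ with $C_s\setminus F_s\subseteq X$. Then*

$$x(\mathcal S)\le(1-\eta)|X|+K.$$

*Proof.* Let each $\pi_i$ be drawn uniformly and independently from the list of $i$. The variable $\pi(s)$ is nonnegative and within $\Delta$ of its mean $u(s)$. Hence

$$\operatorname{Var}\pi(s)\le\Delta\,\mathbb E|\pi(s)-u(s)|\le2\Delta|C_s|/m. \tag{3}$$

*The forms.* The fixed forms are the coordinates of $\operatorname{conf}(y)$, the coordinates of $\sum_{i\in H}\operatorname{conf}(y_i)$, and $\sum_sy(s)/|C_s|$. There are $D\le4kg+1$ of them, and the last has value at most $\sigma$ at $u$.

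For each $(B,t)$, put $N=|B|$. For $a,b\in B$ define, with sums over the slots lying over $(B,t)$,

$$T_{ab}(y)=\sum_{s:\ a\in C_s,\ b\notin C_s}\frac{y(s)}{|C_s|},\qquad G_b(y)=\sum_{s:\ b\in C_s}y(s).$$

Then $T_{ab}(u)=1-\kappa(a,b)$, and $G_b(u)=\kappa(\{b\},B)\ge1+c(N-1)\ge cN$ by Lemma 2. The forms $\varphi_e$ are all the $T_{ab}/\lceil\sqrt N\rceil$ and all the $4G_b/(cN)$.

Each of these involves at most one slot per machine, and at most $km$ slots lie over $(B,t)$. So (3) gives

$$\sum_{a,b}\frac{\operatorname{Var}T_{ab}}{N}\le\sum_a\sum_{s:\,a\in C_s}\frac{2\Delta}{m|C_s|}\le2\Delta k,\qquad\sum_b\frac{16\operatorname{Var}G_b}{c^2N^2}\le\frac{32\Delta}{c^2}.$$

Lemma 4 therefore applies with the bounded value $V=\lceil2kg(2\Delta k+32\Delta/c^2)\rceil$. It yields $x'$ with $0\le x'(s)\le|C_s|/m+\Delta$. For each $(B,t)$, the total of $x'$ over $(B,t)$ is $N$, and

$$G_b(x')\ge\tfrac34cN\quad\text{for all } b\in B,\qquad\sum_{a,b}T_{ab}(x'-u)^2\le8VN. \tag{4}$$

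Replace each $x'_i$ that is not in its list by any member of the list, and call the result $x$. Then $\|x-x'\|_1\le(2D+4V)\cdot2\sigma\Delta$, which is bounded. This proves (a) and (b) for a suitable $K$. It also shows that it suffices to prove (c) for $x'$. Let $Y=B\setminus X\neq\emptyset$. If $s\in\mathcal S$ and $b\in Y$, then $b\notin C_s$ or $b\in F_s$.

*Case 1: $|Y|\le cN/4$.* Choose any $b\in Y$. Using (4), $N\le|X|+cN/4$, $g/m\le\eta$ and $c=6\eta$, we get

$$x'(\mathcal S)\le N-G_b(x')+g(N/m+\Delta)\le|X|-2\eta N+g\Delta\le(1-\eta)|X|+g\Delta.$$

*Case 2: $|Y|>cN/4$.* Every $s\in\mathcal S$ has $|C_s\cap X|\ge(1-\eta)|C_s|$. So for each $b\in Y$,

$$(1-\eta)\,x'(\mathcal S)\le\sum_{s\in\mathcal S}x'(s)\frac{|C_s\cap X|}{|C_s|}\le\sum_{a\in X}T_{ab}(x')+g\Big(\frac{|X|}{m}+\Delta\Big).$$

We average this over $b\in Y$. By Lemma 2, (4) and the Cauchy–Schwarz inequality,

$$\frac1{|Y|}\sum_{a\in X,\,b\in Y}T_{ab}(x')\le(1-c)|X|+\sqrt{\frac{8VN|X|}{|Y|}}\le\Big(1-\frac c2\Big)|X|+\frac{16V}{c^2}.$$

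The last step uses $N/|Y|<4/c$ and the inequality of arithmetic and geometric means. Since $1-c/2+\eta=1-2\eta\le(1-\eta)^2$, we obtain

$$x'(\mathcal S)\le(1-\eta)|X|+2(g\Delta+16V/c^2).$$

All additive terms in this proof depend only on $r,g,W$, so we can choose $K$ accordingly. ∎

### 3.5 From demands to allocations

The slack in Lemma 5(c) helps only when $X$ is large. We therefore look for a scale below which $x$ demands very little. Let $\xi(L)$ be the total of $x$ on slots with $|C_s|<kL$. For $\Gamma\ge1$, call $L$ a *$\Gamma$-scale* if

$$\Gamma\cdot\big(K+\xi(L)\big)\le P,\qquad\text{where } P:=\eta L/12.$$

**Lemma 6.** *For every bounded $\Gamma\ge1$ there is a bounded $L^*$ such that every demand $x$ from Lemma 5 has an integer $\Gamma$-scale $L\le L^*$.*

*Proof.* By Lemma 5(b),

$$\sum_{j\ge0}\frac{\xi(2^j)}{2^j}=\sum_sx(s)\sum_{j\ge0:\ 2^j>|C_s|/k}2^{-j}\le2k\sum_s\frac{x(s)}{|C_s|}\le2kK.$$

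Let $\varepsilon=\eta/(24\Gamma)$. Among the first $\lceil2kK/\varepsilon\rceil$ powers of two that are at least $K/\varepsilon$, some $L$ has $\xi(L)\le\varepsilon L$. Then $\Gamma(K+\xi(L))\le2\Gamma\varepsilon L=P$. ∎

Fix a $\Gamma$-scale $L$. A cell, and each of its slots, is *small* if the cell has fewer than $L$ groups, and *large* otherwise. A *start* for a demand $y$ is a family of pairwise disjoint, locally feasible bundles, one per machine, whose patterns agree with $y$ on small slots and vanish on large slots.

**Lemma 7.** *Let $y$ be an exact demand with $\|y-x\|_1\le P$. Every start for $y$ uses at most $2P$ jobs. It can be extended in polynomial time to a partition of $\mathcal J$ into locally feasible bundles with patterns $y_1,\dots,y_m$.*

*Proof.* We have $g\Delta\le K\le P$ and $\xi(L)\le P$. A start uses at most $\xi(L)+P\le2P$ jobs.

We fill the large slots for $t=1,\dots,g$ in turn, treating each core $B$ separately. For a large slot $s=(i,C,t)$, let $F_s$ consist of the groups in $C$ from which $i$ received a job at an earlier position. For small slots let $F_s=\emptyset$. A group lies in at most $t-1$ of these sets. For large slots,

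$$|F_s|\le g(|C|/m+\Delta)+P\le\eta|C|/2+2P\le\eta|C|.$$

We want to give each large slot $s$ over $(B,t)$ exactly $y(s)$ unused jobs from $(C_s\setminus F_s)\times\{t\}$. To check Hall's condition, take a nonempty set $\mathcal S$ of these slots and let $X=\bigcup_{s\in\mathcal S}(C_s\setminus F_s)$.

If $X=B$, the condition holds because $y$ is exact. Otherwise Lemma 5(c) applies. Since $|X|\ge L/2$, we have $\eta|X|\ge6P$, and so

$$y(\mathcal S)\le(1-\eta)|X|+K+P\le|X|-4P.$$

At least $|X|-2P$ jobs of $X\times\{t\}$ are unused, so the condition holds again.

A bipartite matching thus fills the slots, and by exactness it uses all remaining jobs of $B\times\{t\}$. From a group in one of its small cells, a machine holds only its jobs from the start. From a group in one of its large cells, it holds at most one job. So all bundles are locally feasible. ∎

## 4 FPT algorithms with parameters $\#d,p_{\max},v_{\max}$ and $g_{\max},v_{\max}$

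Suppose that $m\ge m_1$ and that every machine has a list. Compute $x$ by Lemma 5 with $H=\emptyset$. Put $\zeta_1=\zeta(r+1,W)$, $\zeta_2=\zeta(2kg,\zeta_1)$ and $\Gamma=\zeta_1\zeta_2$, and fix a $\Gamma$-scale $L\le L^*$. The next lemma shows that it suffices to search near $x$.

**Lemma 8.** *Suppose a feasible allocation has shortfalls $\delta_1,\dots,\delta_m$. Then there is an exact demand $y$ with $\|y-x\|_1\le P$ that has a start and satisfies $A_iy_i\le\beta_i$ and $v_i(y_i)\ge\tau_i-\delta_i$ for all $i$.*

*Proof.* Let $z$ be the demand of the allocation. Write $z_i-x_i$ as a sum of $\|z_i-x_i\|_1$ signed unit vectors, and apply Lemma 1 to their images under $\pi\mapsto(A_i\pi,v_i(\pi))$. Call the sum of the unit vectors in a part a *piece*. Each piece has $\ell_1$-norm at most $\zeta_1$.

Both the pieces and their images are conformal to the respective totals. If we add any set of pieces of $i$ to $x_i$, then every slot count, every row of $A_i$ and the value all lie between their values at $x_i$ and at $z_i$. The result is therefore a pattern that satisfies the rows of $A_i$ and is worth at least $\tau_i-\delta_i$.

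Next apply Lemma 1 to the configurations of all pieces of all machines, and call the parts *batches*. A batch contains at most $\zeta_2$ pieces. The configurations sum to $\nu-\operatorname{conf}(x)$, so by Lemma 5(a) at most $K$ batches have a nonzero sum. Select these batches. Also select every batch that contains a piece with a negative entry in a small slot. Since $z\ge0$, there are at most $\xi(L)$ of those.

Let $y$ be $x$ plus all pieces of the selected batches. The unselected batches have configuration zero, so $y$ is exact. Moreover,

$$\|y-x\|_1\le\zeta_1\zeta_2\,(K+\xi(L))\le P.$$

On a small slot with $z(s)<x(s)$ we selected all decreases, so $y(s)=z(s)$. On every other small slot, $x(s)\le y(s)\le z(s)$. Hence suitable subsets of the bundles of the given allocation form a start for $y$. They are locally feasible because the families $\mathcal F_{ia}$ are closed under subsets. ∎

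**Theorem 9.** *There is an algorithm with running time $f(r,g,W)\cdot\operatorname{poly}(|I|)$ for the following task. Given a system, targets $\tau_i$ and nonnegative integers $\bar\delta_1,\dots,\bar\delta_m,\bar\delta$, it does one of three things:*

- *it correctly reports that some target is not admissible;*
- *it finds a feasible allocation with $\delta_i\le\bar\delta_i$ for all $i$ and $\sum_i\delta_i\le\bar\delta$;*
- *it correctly reports that no such allocation exists.*

*Proof.* First let $m<m_1$. Two groups have the same *type* if their columns, values and families agree for every machine. There are boundedly many types. For each type and each locally feasible assignment $[g]\to[m]$, introduce a variable counting the groups of that type that are assigned in this way. Together with variables for the shortfalls, these express all requirements linearly. Lenstra's algorithm solves the resulting program.

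Now let $m\ge m_1$. Compute the cores and the lists, and stop if Lemma 3 finds an inadmissible target. Compute $x$ and $L$ as above. By Lemmas 7 and 8, the desired allocation exists if and only if some exact demand $y$ with $\|y-x\|_1\le P$ has a start and satisfies all rows and shortfall bounds.

A start uses at most $2P\le L$ jobs. By [1], we can construct in FPT time a family of colorings $\mathcal J\to[L]$ such that every set of at most $L$ jobs receives distinct colors under one of them. For each coloring we run a dynamic program over the machines.

An *option* for machine $i$ consists of

- a pattern $y_i$ with $\|y_i-x_i\|_1\le P$, $A_iy_i\le\beta_i$ and $v_i(y_i)\ge\tau_i-\bar\delta_i$; and
- a locally feasible bundle of distinctly colored jobs whose pattern agrees with $y_i$ on small slots and vanishes on large slots.

The small slots of $i$ contain at most $\sigma L$ jobs, so there are boundedly many options. After machine $i$, a *state* records

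- the distance $\sum_{j\le i}\|y_j-x_j\|_1$, which must be at most $P$;
- the vector $\sum_{j\le i}\operatorname{conf}(y_j-x_j)$, whose entries lie in $[-P,P]$;
- the set of colors used.

There are boundedly many states, and for each we store the least total shortfall. A transition adds an option whose colors are all unused. We accept if a final state has vector $\nu-\operatorname{conf}(x)$ and total shortfall at most $\bar\delta$.

An accepting run gives a demand as required, with a start whose bundles are disjoint because their colors are. Conversely, every such demand and start give an accepting run for some coloring. Lemma 7 then constructs the allocation. ∎

We can now prove Meta-Theorem 1.

**Theorem 10.** *Consider single-layer instances parameterized by $\{\#d,p_{\max},v_{\max}\}$ or layered instances parameterized by $\{g_{\max},v_{\max}\}$, on identical or unrelated machines. In FPT time we can*

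*(i) compute each maximin share or find that it is undefined;*

*(ii) solve the MMS, ×-MMS, +-MMS and wf-MMS problems, if all shares are defined.*

*Proof.* Write the instance as a system, as in Section 3.1.

For (i), take $m$ copies of machine $i$ and apply Theorem 9, with zero shortfall, to each common target $\tau\in[-nW,nW]$. An allocation is returned exactly when the share is defined and $\tau\le\mathrm{MMS}_i$.

For (ii), use the admissible targets $\tau_i=\mathrm{MMS}_i$. No shortfall exceeds $2nW$. The MMS problem is the case $\bar\delta=0$. For +-MMS we try all common values of the $\bar\delta_i$, and for wf-MMS all values of $\bar\delta$, leaving the other bounds vacuous. For ×-MMS, the optimal $\alpha$, if it exists, is $1$ or a ratio of two positive integers that are at most $nW$. Each candidate determines the bounds $\bar\delta_i$, and we try them all. ∎

## 5 Exact maximin shares for many machines

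We now show that no shortfall is needed when there are many machines and they share their linear constraints. Single-layer instances on identical machines have this property. So do all layered instances, since they have $r=0$. The next theorem therefore implies Meta-Theorem 2.

**Theorem 11.** *There is a bounded $m_0$ such that every system with $m\ge m_0$ machines, with all shares defined, and with $(A_i,\beta_i)=(A,\beta)$ for all $i$, has a feasible allocation giving each machine at least its maximin share.*

*Proof.* Let $\tau_i=\mathrm{MMS}_i$, so that $\tau_i\le v_i(\mathcal J)/m$. By Lemma 3(a), fix for each machine an MMS partition with balanced patterns, and use these patterns as its list. The configuration of a balanced pattern is within $k\Delta$ of $\nu/m$ in each coordinate.

Groups with different columns in $A$ have $\kappa=0$. By Lemma 2, all groups of a core therefore have the same columns. Hence $A\pi$ depends only on $\operatorname{conf}(\pi)$, whichever machine the pattern $\pi$ belongs to.

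Put

$$\zeta_3=\zeta(2kg,2k\Delta),\qquad\Gamma=4\sigma(k\Delta+1)\zeta_3,\qquad M=\sigma W(k\Delta+2).$$

Let $L^*$ be given by Lemma 6. Choose a bounded integer $h>L^*$ with

$$\frac{K+k\Delta L^*}{h-L^*}+\frac{kL^*}{h}\le\frac1{2\sigma W}\qquad\text{and}\qquad\frac{h-L^*}{2M+2}\ge L^*. \tag{5}$$

*Step 1: interchangeable helpers.* Let $O_i$ be the union of the cells of $i$ that have fewer than $L^*$ groups. Then $|O_i|\le2k^2L^*$. By the sunflower lemma [12], a sufficiently long sequence of sets of bounded size contains any prescribed number of members whose pairwise intersections all equal one set $R$. Repeated sets are allowed here, since equal sets have this property too. We apply this to the sets $O_i$.

The *signature* of a bundle is its configuration together with its intersection with $R\times[g]$. Balanced bundles have boundedly many possible signatures. By the pigeonhole principle, there is a bounded $m_0\ge\max\{m_1,h\}$ such that for $m\ge m_0$ we find a set $R$ and a set $H$ of $h$ *helpers* with two properties:

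- $O_j\cap O_{j'}=R$ for all distinct $j,j'\in H$;
- the same set of signatures occurs in the fixed partition of every helper.

Apply Lemma 5 with this $H$ to obtain $x$, and fix a $\Gamma$-scale $L\le L^*$. Note that $K$ and $L^*$ do not depend on $H$.

*Step 2: correcting the counts.* Let $S_1,\dots,S_m$ be the fixed partition of one helper, and let $w_i=\operatorname{conf}(S_i)-\operatorname{conf}(x_i)$. These vectors have entries of absolute value at most $2k\Delta$, and they sum to $\nu-\operatorname{conf}(x)$.

Apply Lemma 1. Select the parts with nonzero sum, and the parts containing an index $i$ such that $x_i$ is positive on a slot with $|C_s|<kL$. Let $U\subseteq[m]$ be the union of the selected parts. Then

$$|U|\le\zeta_3(K+\xi(L))\le L^*,\qquad\sum_{i\notin U}\operatorname{conf}(x_i)+\sum_{i\in U}\operatorname{conf}(S_i)=\nu. \tag{6}$$

A machine $i\in U$ need not accept $S_i$, so we let it trade with a helper.

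*Step 3: finding trading partners.* Fix $i\in U$. Call $j\in H\setminus U$ *suitable* for $i$ if $i$ has an acceptable pattern $\pi$ that vanishes on small slots and satisfies

$$\operatorname{conf}(\pi)=\operatorname{conf}(x_j),\qquad\|\pi-u_i\|_\infty\le k\Delta+2.$$

We claim that at least $|U|$ helpers are suitable.

Choose $j\in H\setminus U$ uniformly at random, and build a random pattern $\pi$ of $i$ as follows. For each $(B,t)$, let $q=\operatorname{conf}(x_j)(B,t)$, and let $B^+$ be the union of the large cells of $i$ in $B$. If $q>0$, then $|B|\ge kL$ because $j\notin U$, and so $B^+\ne\emptyset$. Give each large slot $(i,C,t)$ over $(B,t)$ the amount $q|C|/|B^+|$, and give the small slots nothing. Round these amounts up or down at random, preserving their integer sum $q$ and their expectations.

Before rounding, a large slot deviates from $u(s)$ by

$$\frac{|C|}{|B^+|}\,\Big|q-\frac{|B^+|}{m}\Big|\le\Big|q-\frac{|B|}m\Big|+\frac{kL}{m},$$

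and a small slot deviates by at most $L/m$. By (5) we have $kL/m\le1$, so always $\|\pi-u_i\|_\infty\le k\Delta+2$. The same estimate applies to $\mathbb E\pi$, with $\mathbb Eq$ in place of $q$. Lemma 5(a) gives

$$\Big|\mathbb Eq-\frac{|B|}m\Big|\le\frac{K+k\Delta L^*}{h-L^*}.$$

Hence $\|\mathbb E\pi-u_i\|_\infty\le1/(2\sigma W)$ by (5).

Let $Z=v_i(\pi)-v_i(\mathcal J)/m=v_i(\pi-u_i)$. We have shown that $Z\le M$ and $\mathbb EZ\ge-1/2$. Values are integers and $\tau_i\le v_i(\mathcal J)/m$, so $v_i(\pi)<\tau_i$ implies $Z\le-1$. With $\rho=\Pr[v_i(\pi)\ge\tau_i]$, it follows that

$$-\tfrac12\le\rho M-(1-\rho),\qquad\text{and hence}\qquad\rho\ge\frac1{2M+2}.$$

Also $A\pi=Ax_j\le\beta$, since the configurations agree. So at least $(h-L^*)/(2M+2)\ge|U|$ helpers are suitable, as claimed.

*Step 4: the allocation.* Greedily choose distinct suitable helpers $j(i)$ for the machines $i\in U$. Define a demand $y$ as follows.

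- Each $i\in U$ takes a pattern witnessing that $j(i)$ is suitable.
- Helper $j(i)$ takes the pattern of a bundle $S'_i$ of its own partition with the same signature as $S_i$.
- Every other machine keeps its pattern from $x$.

All these patterns are acceptable, and $y$ is exact by (6). Moreover,

$$\|y-x\|_1\le2|U|\cdot\sigma(2k\Delta+2)\le\Gamma(K+\xi(L))\le P.$$

Only the helpers $j(i)$ have positive demand on small slots. Give $j(i)$ the jobs of $S'_i$ that lie in its small slots. This bundle is locally feasible and lies in $O_{j(i)}\times[g]$. Two such bundles could meet only in $R\times[g]$. There they are contained in distinct sets $S_i$, so they are disjoint.

Thus $y$ has a start, and Lemma 7 gives the required allocation. ∎

Common linear constraints are essential here, because on unrelated machines a parity obstruction can persist for arbitrarily large $m$.

**Proposition 12.** *For every even $m$ there is a single-layer instance on $m$ unrelated machines with $\#d=1$ and $p_{\max}=v_{\max}=7$ in which all shares are defined and a feasible allocation exists, but no MMS allocation exists.*

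*Proof.* There are $m/2$ jobs of each of four kinds $a,b,e,f$, all with deadline $11$. Their processing times are $(4,5,7,6)$ on machine 1 and $(4,7,5,6)$ on every other machine. Values equal processing times.

The bundles of length exactly $11$ are $\{a,e\}$ and $\{b,f\}$ for machine 1, and $\{a,b\}$ and $\{e,f\}$ for the others. Every share is therefore $11$. The partition into pairs $\{a,b\}$ and $\{e,f\}$ is feasible if machine 1 receives $\{a,b\}$.

In an MMS allocation, every bundle has length exactly $11$. Each machine other than machine 1 then takes equally many jobs of kinds $a$ and $b$, while machine 1 does not. This is impossible. ∎

## 6 Hardness Results

We now prove Meta-Theorem 3. All machines in this section are identical.

### The MMS problem is coNP-hard if any parameter is dropped

Gupta and Seetharaman [16, Theorem 1.3] prove that deciding whether an instance with additive goods has an MMS allocation is strongly coNP-hard. We encode such instances as schedules. The last encoding below adapts the idea from [18, Section 6] of tying jobs together by staggered deadlines.

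**Theorem 13.** *The MMS problem is coNP-hard, and has feasible no-instances for every $m\ge3$, in each of the following classes:*

1. *layered instances with $g_{\max}=1$;*
2. *single-layer instances with $\#d=p_{\max}=1$;*
3. *single-layer instances with $\#d=v_{\max}=1$;*
4. *single-layer instances with $p_{\max}=2$ and $v_{\max}=1$.*

*Proof.* Take $m$ agents and $N$ goods with values in $\{0,\dots,s\}$, where $s\ge2$. In each class we construct, in time polynomial in $m,N,s$, an instance whose feasible allocations induce exactly the allocations of the goods, with the same values. Shares and the existence of an MMS allocation are then preserved. Hardness follows from [16], and the no-instances come from [20, 14].

For classes 1 and 2, make each good a job of length $1$ with deadline $N$. In class 1, put each job in its own layer.

For classes 3 and 4, represent good $\ell$ by $s$ *main* jobs and some *fillers*. Machine $i$ has value $1$ for the first $v_i(\ell)$ main jobs of $\ell$, and value $0$ for all other jobs of $\ell$. We must ensure that the main jobs of each good stay together and that their machine can be chosen freely.

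*Class 3.* Let $Q=ms+1$. The main jobs of good $\ell$ have length $Q^\ell$, and there are $m-1$ fillers of length $sQ^\ell$. The common deadline is $s\sum_\ell Q^\ell$. The total length is $m$ times the deadline, so every machine must be exactly full. There are no carries in base $Q$, so each machine receives length exactly $sQ^\ell$ from good $\ell$. Thus an allocation is feasible exactly when, for each good, one machine takes all main jobs and every other machine takes one filler.

*Class 4.* Let $o=2s(\ell-1)$. The main jobs of good $\ell$ have length $2$ and deadlines $o+2,o+4,\dots,o+2s$. There are $m-1$ chains of fillers. Each chain has

- a job of length $1$ with deadline $o+1$;
- jobs of length $2$ with deadlines $o+3,o+5,\dots,o+2s-1$;
- a job of length $1$ with deadline $o+2s$.

For each good, we may give the main jobs to any machine and one chain to every other machine. Every job then finishes exactly at its deadline.

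Conversely, in any feasible schedule all machines are busy throughout $[0,2sN]$. The completion times $C_j$ therefore satisfy $\sum_jp_j(2C_j-p_j)=m(2sN)^2$. The schedule just described shows that the deadlines satisfy the same equation. Since $C_j\le d_j$, every job finishes exactly at its deadline.

For $0<e<s$, main job $e+1$ of good $\ell$ thus starts at time $o+2e$. The only job that finishes at this time is main job $e$. Hence the two share a machine. ∎

Classes 2–4 cover the proper subsets of $\{\#d,p_{\max},v_{\max}\}$. Classes 1 and 3 cover those of $\{g_{\max},v_{\max}\}$.

### Exceeding the shares is NP-hard for constant $\#d,p_{\max},v_{\max}$

**Theorem 14.** *For single-layer instances with $\#d=v_{\max}=1$ and $p_{\max}=2$, it is NP-hard to decide whether a feasible allocation gives every machine at least $\mathrm{MMS}_i+1$. It is also NP-hard to decide whether a factor $\alpha>1$ is achievable.*

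*Proof.* It is NP-hard to decide whether jobs of lengths $1$ and $2$, each with a set of permitted machines, can be scheduled with makespan $2$ [9].

Add a new unit job and a new machine that are permitted only for each other. Every machine now has a forbidden job. Then add machines with no permitted jobs until $m\ge n$. These changes preserve the answer.

As in [18], give every job deadline $2$, value $0$ on its permitted machines, and value $-1$ on the others. Every share equals $-1$: some bundle must contain a forbidden job, and a partition into singletons and empty bundles is feasible. Both questions therefore ask whether every machine can receive value $0$. This holds exactly when the original instance has a schedule of makespan $2$. ∎

## 7 Open Problems

Our two parameterizations cover one layer of any size and any number of small layers. We do not know whether $\{\#d,p_{\max},v_{\max}\}$ suffices on identical machines when both the number and the size of the layers are unbounded. It is also open whether the running time in Meta-Theorem 1 and the thresholds in Meta-Theorem 2 can be made single-exponential in a polynomial of the parameters.
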